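\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof that competition erodes the profits of storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study $n$ energy stores which compete, by bidding quantities, in
  a market with linear price functions.  Cruise, Flatley and Zachary
  showed that, at the unique Nash equilibrium between large and
  equally efficient stores, each trades in proportion to $1/(n+1)$ and
  earns in proportion to $1/(n+1)^2$.

  We give a short proof of this theorem, including the existence,
  uniqueness and symmetry of the equilibrium, for any round-trip
  efficiency.  It rests on one bound for the profit of a store and on
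  two deviations: adopting the proposed equilibrium policy, and
  scaling down one's own trades.  It needs no potential function, no
  multiplier rule and no convexity of the stores' optimisation
  problems.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An energy store earns its income from differences between prices at
different times, and a large store narrows those differences by
trading on them.  When there are several stores, each bears only part
of the resulting loss.  Together they therefore trade more, and earn
less, than they would under a single owner.  The main result of
Cruise, Flatley and Zachary~\cite[Theorem~5]{CFZ} measures this effect
for linear price functions.  For $n$ unconstrained stores of equal
efficiency the Cournot Nash equilibrium is unique and symmetric, the
trades of each store are proportional to $1/(n+1)$, and its profit is
proportional to $1/(n+1)^2$.

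Several proofs of results of this kind are known.  That of~\cite{CFZ}
identifies the equilibria with the minimisers of a potential function,
obtains uniqueness and symmetry from strict convexity, solves the
minimisation problem with a Lagrange multiplier, and then computes the
profit.  Contreras-Oca\~na et al~\cite{COZ} had earlier solved a
two-period model through its Karush--Kuhn--Tucker conditions.
Anunrojwong et al~\cite{ABBX} find the equilibrium between lossless
stores in a stochastic market, and extend their welfare bounds to
inefficient stores given a common partition into charging and
discharging periods.  Recently Jiang et al~\cite{JNS} have given a
compact treatment of lossless stores, again by means of a potential
function.

Energy losses are what make the potential argument delicate.  In terms
of the quantities traded, the feasible set of an inefficient store is
not convex.  In terms of the store levels it is convex, but the
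potential then has corners.  Its convexity now depends on a sign
condition on marginal costs, which is assumed in~\cite{CFZ} but cannot
hold for unbounded trades.  The corners also mean that an argument is
needed to pass from optimality for each store separately to joint
minimisation.

In the present paper we avoid all of these steps.  We measure prices
from a reference sequence at which no store can make a profit.  This
gives a quadratic bound on profit, after which the efficiency plays no
further part.  Completing a square shows that the proposed policy is
an equilibrium.  At any equilibrium, the option of adopting that
policy determines the total traded, and the option of scaling down
forces the total to be shared equally.

The ingredients have precedents.  The formula for the equilibrium is
that of~\cite{CFZ}, and our bound is an instance of Lagrangian
sufficiency, used for a single store by Cruise et al~\cite{CFGZ}.
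Summing the gains from unilateral deviations goes back to Nikaido and
Isoda~\cite{NI}; see also Roughgarden~\cite{Rou} and, for linear
Cournot markets, Even-Dar et al~\cite{EMN} and Nadav and
Piliouras~\cite{NP}.  Jiang et al~\cite{JNS} bound welfare by testing
a first-order condition against the planner's policy and the zero
policy, which resemble our two deviations.  Our contribution is the
observation that two such comparisons determine the equilibrium
itself, even with losses.

Section~\ref{sec:model} describes the model and
Section~\ref{sec:large} gives the proof.  Section~\ref{sec:variant},
on which that proof does not depend, compares our hypotheses with
those of~\cite{CFZ} and recovers the two other results of that paper
for linear prices.

\section{Model}
\label{sec:model}

We use the model of~\cite{CFZ}, with $n\ge1$ stores and times
$t=1,\dots,T$.  If the stores together buy an amount $x$ at time~$t$,
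sales being counted as negative, the unit price is
\begin{displaymath}
  p_t(x)=\bar p_t+p'_tx, \qquad \bar p_t>0,\quad p'_t>0.
\end{displaymath}
(The proof in~\cite{CFZ} also requires $p'_t>0$; for zero slopes see
Section~\ref{sec:zero}.)  For $y,v\in\R^T$ write
\begin{displaymath}
  \ip{y}{v}=\sum_{t=1}^Tp'_ty_tv_t, \qquad \|y\|^2=\ip{y}{y}.
\end{displaymath}

The stores have a common efficiency $\epsilon\in(0,1]$.  To change its
level by $x$ a store buys $h(x)$, where $h(x)=x$ for $x\ge0$ and
$h(x)=\epsilon x$ for $x<0$.  We describe a \emph{policy} by the
vector $y\in\R^T$ of amounts bought, so that the successive levels
satisfy $S_t-S_{t-1}=h^{-1}(y_t)$.  Each store must finish at its
starting level, i.e.\ its policy must be \emph{balanced}:
\begin{displaymath}
  \sum_{t=1}^Th^{-1}(y_t)=0.
\end{displaymath}

A balanced policy is \emph{feasible} for a store if it keeps the level
nonnegative.  Since $h^{-1}$ is positively homogeneous,
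\begin{equation}
  \label{eq:shrink}
  \text{if $y$ is feasible then so is $\theta y$, for $0\le\theta\le1$.}
\end{equation}
In Section~\ref{sec:large} we use only that feasible policies are
balanced and satisfy~\eqref{eq:shrink}.  Thus each store may also be
given its own capacity and rate constraints, or alternatively every
balanced policy may be allowed.

If the other stores buy in total the vector $k$, the profit from the
policy $y$ is
\begin{equation}
  \label{eq:profit}
  \pi(y;k)=-\sum_{t=1}^Ty_t\,p_t(y_t+k_t).
\end{equation}
Feasible policies $y_1,\dots,y_n$ form a (pure strategy) \emph{Nash
  equilibrium} if each $y_j$ maximises $\pi(\,\cdot\,;k_j)$ over the
policies feasible for store~$j$, where $k_j=\sum_{i\ne j}y_i$.

\section{Large stores in competition}
\label{sec:large}

\subsection{A bound on profit}
\label{sec:bound}

No profit can be made from prices which stay within a band
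$[\lambda,\lambda/\epsilon]$.  For $\lambda\ge0$, let $q_t$ be the
point of this band nearest to $\bar p_t$, and let
\begin{displaymath}
  z_t=(q_t-\bar p_t)/p'_t
\end{displaymath}
be the purchase which moves the price to $q_t$.  The sum
$\sum_th^{-1}(z_t)$ is continuous in~$\lambda$, negative at
$\lambda=0$ and nonnegative at $\lambda=\max_t\bar p_t$.  We may
therefore fix $\lambda$ so that $z$ is balanced.  Note that $z$ does
not depend on $n$.

\begin{proposition}
  \label{prop:bound}
  For every balanced $y$ and every $k\in\R^T$,
  \begin{equation}
    \label{eq:bound}
    \pi(y;k)\le\ip{y}{z-k-y},
  \end{equation}
  with equality when $y$ is a nonnegative multiple of $z$.
\end{proposition}

\begin{proof}
  Substituting $\bar p_t=q_t-p'_tz_t$ in~\eqref{eq:profit} gives
  $\pi(y;k)=\ip{y}{z-k-y}-\sum_tq_ty_t$.  Since
  $\lambda\le q_t\le\lambda/\epsilon$, we have, term by term,
  \begin{displaymath}
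    \sum_tq_ty_t\ge\lambda\sum_th^{-1}(y_t)=0.
  \end{displaymath}
  Equality holds for nonnegative multiples of $z$, because
  $q_t=\lambda$ when $z_t>0$ and $q_t=\lambda/\epsilon$ when $z_t<0$.
\end{proof}

\subsection{The Nash equilibrium}
\label{sec:nash}

The following is Theorem~5 of~\cite{CFZ}, with the constants made
explicit.

\begin{theorem}
  \label{thm:main}
  Suppose that the policy $u=z/(n+1)$ is feasible for every store, as
  it is when there are no capacity or rate constraints and the
  starting levels are sufficiently large.  Then there is exactly one
  Nash equilibrium.  At this equilibrium every store trades $z/(n+1)$
  and makes the profit $\|z\|^2/(n+1)^2$.
\end{theorem}

\begin{proof}
  If all the other stores use $u$ then, by~\eqref{eq:bound}, a store
  using $y$ earns at most
  \begin{displaymath}
    \ip{y}{2u-y}=\|u\|^2-\|y-u\|^2,
  \end{displaymath}
  with equality for $y=u$.  Hence $(u,\dots,u)$ is an equilibrium, at
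  which each store earns $\|u\|^2$.

  Now let $(y_1,\dots,y_n)$ be any equilibrium, with profits $\pi_j$.
  Put $D=\sum_j(y_j-u)$, so that $z-k_j=u+y_j-D$.  Store~$j$ cannot
  gain by switching to $u$, and so Proposition~\ref{prop:bound} gives
  \begin{equation}
    \label{eq:switch}
    \ip{u}{y_j-D}=\pi(u;k_j)\le\pi_j\le\ip{y_j}{u-D}.
  \end{equation}
  Thus $\ip{y_j-u}{D}\le0$, and summing over $j$ gives $\|D\|^2\le0$.
  Hence $D=0$, and \eqref{eq:switch} becomes $\pi_j=\ip{y_j}{u}$.

  Nor can store~$j$ gain by switching to $\theta y_j$ with
  $0\le\theta<1$.  By~\eqref{eq:profit} this would earn
  $\theta\pi_j+\theta(1-\theta)\|y_j\|^2$, so that
  $\theta\|y_j\|^2\le\pi_j$.  Letting $\theta\to1$ we obtain
  $\ip{y_j}{y_j-u}\le0$.  Therefore
  \begin{displaymath}
    \sum_j\|y_j-u\|^2=\sum_j\ip{y_j}{y_j-u}-\ip{u}{D}\le0,
  \end{displaymath}
  and $y_j=u$ for every $j$.
\end{proof}

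Note that the clearing price at time~$t$ is $(\bar p_t+nq_t)/(n+1)$.
Competition thus moves each price a fraction $n/(n+1)$ of the way to
the band in which storage is unprofitable, and the total profit
$n\|z\|^2/(n+1)^2$ tends to zero.

\subsection{Example}
\label{sec:example}

Take $T=3$, $\epsilon=3/4$, $\bar p=(18,35,49)$ and $p'_t=1$ for
all~$t$.  The band $[30,40]$ gives $z=(12,0,-9)$, which is balanced,
and $\|z\|^2=225$.  A single store buys $6$ units at price $24$ and
sells $4.5$ units at price $44.5$, earning $225/4$.  Each of two
competing stores buys $4$ units at price $26$ and sells $3$ units at
price $43$, earning $225/9$.  Here Theorem~\ref{thm:main} applies even
to stores which start and finish empty.

\section{Variant hypotheses}
\label{sec:variant}

We first record a standard description of best responses.  In it a
store may have its own efficiency, its own starting and finishing
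levels, and bounds on its levels and on their increments (capacity and
rate constraints).  Given feasible policies $y_1,\dots,y_n$ with sum
$Y$, define the \emph{marginal costs}
$m_{jt}=\bar p_t+p'_t(Y_t+y_{jt})$.  Expanding~\eqref{eq:profit} gives
\begin{equation}
  \label{eq:expand}
  \pi(y_j;k_j)-\pi(v;k_j)=\sum_tm_{jt}(v_t-y_{jt})+\|v-y_j\|^2.
\end{equation}

\begin{proposition}
  \label{prop:br}
  Suppose that $m_{jt}\ge0$ for all $t$.  Then $y_j$ is a best
  response for store~$j$ if and only if, for every feasible $v$,
  \begin{equation}
    \label{eq:br}
    \sum_tm_{jt}(v_t-y_{jt})\ge0.
  \end{equation}
\end{proposition}

\begin{proof}
  Sufficiency follows from~\eqref{eq:expand}.  For necessity, average
  the \emph{levels} under $y_j$ and $v$ with weights $1-\theta$ and
  $\theta$.  The resulting policy $v^\theta$ is feasible and
  $\|v^\theta-y_j\|=O(\theta)$.  Since $h$ is convex,
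  $v^\theta_t-y_{jt}\le\theta(v_t-y_{jt})$.  Hence~\eqref{eq:expand}
  gives $0\le\theta\sum_tm_{jt}(v_t-y_{jt})+O(\theta^2)$.  Now divide
  by $\theta$ and let $\theta\to0$.
\end{proof}

\subsection{Stores which never empty}
\label{sec:never}

Consider the stores of Section~\ref{sec:model}, without capacity or
rate constraints.  The hypothesis of Theorem~\ref{thm:main} is then
that each starting level is at least
$-\min_t\sum_{s\le t}h^{-1}(z_s)/(n+1)$.  In~\cite{CFZ} the level is
instead required to be so large that no store empties at equilibrium.
We check that this wording admits no further cases.

Let $(y_1,\dots,y_n)$ be an equilibrium at which no store empties, and
suppose that all $m_{jt}\ge0$.  For every balanced $v$ the policy
$v^\theta$ above is feasible when $\theta$ is small, so the same
argument gives~\eqref{eq:br}.  By~\eqref{eq:expand}, we then have an
equilibrium of the game in which every balanced policy is allowed.
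Theorem~\ref{thm:main} for that game gives $y_j=u$, and so $u$ is
feasible.

The condition $m_{jt}\ge0$ is part of the standing assumption
of~\cite{CFZ} that $xp_t(x+k)$ is increasing in $x$, but here it is
also automatic.  Suppose that $m_{js}<0$.  Then $m_{jt}<0$ for
all~$t$: otherwise, by~\eqref{eq:expand}, store~$j$ would gain by
slightly raising its level increment at time~$s$ and equally lowering
that at time~$t$.  By balance, any other store~$i$ has
$y_{it}\le y_{jt}$ for some~$t$.  Thus $m_{it}<0$ for that~$t$, and
hence again for all~$t$.  Summing over the stores gives
$n\bar p_t+(n+1)p'_tY_t<0$, so that $Y_t<0$ for all~$t$.  This is
impossible, since $\sum_tY_t\ge\sum_{i,t}h^{-1}(y_{it})=0$.

\subsection{Binding constraints}
\label{sec:binding}

Our proof bypasses Theorems~3 and~4 of~\cite{CFZ}, which allow the
constraints to bind.  For completeness we recover them, using the
classical arguments of Monderer and Shapley~\cite{MS} for existence
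and of Rosen~\cite{Ros} for uniqueness.

\begin{theorem}
  \label{thm:binding}
  Consider stores as in Proposition~\ref{prop:br}, with finite rate
  constraints, nonempty feasible sets, and marginal costs which are
  nonnegative for all feasible policies.  Then there is exactly one
  Nash equilibrium.  If the stores are copies of a single such store
  with optimal policy $y$, all its constraints and end levels being
  multiplied by $2/(n+1)$, then each trades $2y/(n+1)$.
\end{theorem}

\begin{proof}
  The continuous function
  $\sum_t\bar p_tY_t+\frac12\|Y\|^2+\frac12\sum_i\|y_i\|^2$ differs
  from $-\pi(y_j;k_j)$ by a term not involving $y_j$.  Any minimiser
  over the compact set of feasible policies is therefore an
  equilibrium.  Given two equilibria $(y_j)$ and $(\tilde y_j)$,
  apply~\eqref{eq:br} at each, with $v$ taken from the other.  The sum
  of these $2n$ inequalities is
  $\|Y-\tilde Y\|^2+\sum_j\|y_j-\tilde y_j\|^2\le0$, which gives
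  uniqueness.  Finally, $n$ stores each using $2y/(n+1)$ have the same
  marginal costs $\bar p_t+2p'_ty_t$ as one store using $y$, so that
  \eqref{eq:br} is preserved by the scaling.
\end{proof}

\subsection{Times without market impact}
\label{sec:zero}

Return to the stores of Section~\ref{sec:never}, and suppose that
$p'_t=0$ on a nonempty set $Z$ of times.  Uniqueness may now fail: if
all slopes vanish, $\bar p_t$ is constant and $\epsilon=1$, then every
policy earns zero.  The rest of Theorem~\ref{thm:main} survives as
follows.

Put $a=\epsilon\max_{t\in Z}\bar p_t$ and $b=\min_{t\in Z}\bar p_t$.
If $a>b$, a store which never empties can always gain by trading
within $Z$, so there is no equilibrium of the kind considered.
Otherwise take $\lambda\in[a,b]$, so that $q_t=\bar p_t$ on $Z$, and
define $z_t$ as before outside $Z$.  If
$\sum_{t\notin Z}h^{-1}(z_t)$ vanishes for some such $\lambda$, use
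that value.  If it is always positive, take $\lambda=a$ and balance
$z$ by a sale at a dearest time in $Z$.  If it is always negative,
take $\lambda=b$ and balance $z$ by a purchase at a cheapest time in
$Z$.  Set the remaining $z_t$ to zero.

The arguments of Sections~\ref{sec:large} and~\ref{sec:never} now
apply with $\|\cdot\|$ a seminorm.  They show that $(u,\dots,u)$ is an
equilibrium, and that every equilibrium has the same profits and,
outside $Z$, the same trades.  In particular the whole conclusion of
Theorem~\ref{thm:main} holds whenever the equilibrium is unique.

\section{Conclusions}
\label{sec:conclusions}

We have derived the equilibrium between large competing stores, its
uniqueness and its dependence on $n$ from the single
bound~\eqref{eq:bound}.  Losses enter the proof only through that
bound.  The two deviations used are multiples of balanced policies,
and this is why the nonconvexity caused by losses does not matter.
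The same proof covers stores with different starting levels,
capacities and rate constraints, provided that each is able to follow
the policy $z/(n+1)$.

\end{document}
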